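\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{prop}[equation]{Proposition}
\newtheorem{defn}[equation]{Definition}

\newcommand{\SIGN}{\mathbb{L}}
\newcommand{\UIND}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PROOF}{\noindent\textsc{Proof}: }
\newcommand{\QED}{\hfill$\Box$\medskip}

\title{A short route to modal hierarchies\\ in quantified preference logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Osherson and Weinstein showed that, for a countable signature, every normal core
extends to a model in which each increase of modal depth expresses a new
proposition. A shorter proof is given, without partial models. Their
enumerability theorem for effectively enumerable signatures is also reproved, by
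an argument showing that utility, preorder and generalized models have the same
validities.
\end{abstract}

\section{Introduction}

The logic of \citet{PBOR}, supplied with quantifiers in \citet{QPL}, is built
around a connective $\succeq_X$ with the following rough meaning.
\begin{quote}
Imagine a situation in which $\varphi$ holds, and another in which $\psi$ holds.
Then $\varphi\succeq_X\psi$ says that, judged by the reasons in $X$, the first is
at least as good as the second.
\end{quote}
Suppose that $p$ is taking the night train, and $X$ gathers your concerns about
cost and comfort. With the tautology $\top$ standing for things as they are,
$p\succ_X\top$ says that the train would be an improvement. The connective can be
nested. Thus $(p\succ_X\top)\succ_X\top$ says that it would be an improvement if
the train were an improvement. Must further nesting eventually stop yielding
anything new?

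It need not. Take a countable signature, a countable domain, and a countable
infinity of worlds, two of which disagree about some non-modal sentence. Then
utilities and selections can be chosen so that every modal depth expresses a new
proposition. This is Proposition (11) of \citet{QPL}. That paper labels no result
as its main theorem, but this one receives its longest proof, and it is our main
concern. We know of no other earlier proof.

The original argument builds a chain of partial selection functions. It evaluates
formulas in the resulting partial models, maintains a family of propositions for
each depth, and relies on these evaluations surviving the passage to the limit.
From it we keep the witnessing sentences, the use of two worlds to code a set, and
the appeal to Cantor's theorem. The partial models and the stratified families are
dropped. Our selection function is given by one total rule, the construction never
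mentions modal depth, and the lower bound comes from inspecting a shortest
counterexample. A variant shows that even the recursive choice of sets can be
replaced by coin tossing.

A last section treats the other general theorem of \citet{QPL}, on the
enumerability of validities. For the background of the logic, including the
selection functions of \citet{Stalnaker}, see \citet{PBOR}. We first recall the
language and its semantics; the definitions are those of \citet{QPL}.

\section{Language}

A \textit{signature} $(\SIGN,\UIND)$ consists of a set $\SIGN$ of predicates and
function symbols, and a nonempty family $\UIND$ of nonempty sets of natural
numbers. Formulas are generated from the atomic formulas of first-order logic with
identity by $\neg$, $\wedge$, $\exists$, and a binary connective $\succeq_X$ for
each $X\in\UIND$. We write $\top$ for $\forall x(x=x)$, and $\varphi\succ_X\psi$
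for $(\varphi\succeq_X\psi)\wedge\neg(\psi\succeq_X\varphi)$.

The \textit{modal depth} of a formula is the greatest number of nested preference
connectives in it. If $\chi\succeq_X\xi$ is a subformula of $\theta$, we call
$\chi$ and $\xi$ \textit{operands} of $\theta$. So an operand of $\theta$ is
shorter than $\theta$ and has smaller depth.

\section{Semantics}

\subsection{Models}

\begin{defn}\rm
A \textit{(utility) model} is a quintuple $\M=\langle D,\W,t,u,s\rangle$ in which:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $D$ and $\W$ are nonempty sets, of \textit{individuals} and of
\textit{worlds};
\item[(b)] $t$ gives each world an interpretation of $\SIGN$ over $D$;
\item[(c)] $u$ gives each $X\in\UIND$ a function $u_X:\W\to\mathbb{R}$;
\item[(d)] $s$ selects a world $s(w,A)\in A$ for each $w\in\W$ and nonempty
$A\subseteq\W$.
\end{enumerate}
\end{defn}

\subsection{Propositions}

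A \textit{proposition} is a set of worlds. Under an assignment $d$ of individuals
to variables, a formula $\theta$ \textit{expresses} a proposition $\theta[\M,d]$.
Atomic formulas are evaluated at each world by $t$. Negation is complement,
conjunction is intersection, and $\exists x$ is union over the possible values of
$x$. Finally, if $A=\chi[\M,d]$ and $B=\xi[\M,d]$ are nonempty then
\begin{equation}\label{clause}
(\chi\succeq_X\xi)[\M,d]=\{w\in\W\mid u_X(s(w,A))\ge u_X(s(w,B))\},
\end{equation}
and otherwise $(\chi\succeq_X\xi)[\M,d]=\emptyset$. Only the values of the free
variables matter, so we omit $d$ for closed formulas. A proposition is
\textit{expressible in} $\M$ if some formula expresses it there under some
assignment.

\section{Modal hierarchies}

\subsection{Existence}

\begin{defn}\rm
A model $\M$ \textit{has a modal hierarchy} if there are closed formulas
$\varphi_0,\varphi_1,\dots$ such that, for every $n$, $\varphi_n$ has depth $n$ and
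no closed formula of depth at most $n$ expresses $\varphi_{n+1}[\M]$.
\end{defn}

\begin{defn}\rm
A triple $\N=\langle D,\W,t\rangle$ is a \textit{normal core} if $D$ is countable,
$\W$ is countably infinite, and $\emptyset\ne\psi[\N]\ne\W$ for some closed
non-modal $\psi$.
\end{defn}

\begin{prop}[Osherson and Weinstein]\label{main}
For a countable signature, every normal core $\langle D,\W,t\rangle$ extends to a
model $\langle D,\W,t,u,s\rangle$ that has a modal hierarchy.
\end{prop}

\PROOF Negating $\psi$ if need be and renaming the worlds, we may suppose that
$\W=\{0,1,2,\dots\}$ and that $A_0=\psi[\N]$ contains $0$ and $1$. Put $u_X(w)=w$
for all $X$. Any finite or infinite list $A_0,A_1,\dots$ of sets containing $0$
and $1$ then determines a model, by the rule
\begin{equation}\label{rule}
s(w,A)=\begin{cases}
1 & \text{if $A=A_k$ and $w\in A_{k+1}$ for some $k$,}\\
\min A & \text{otherwise.}
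\end{cases}
\end{equation}
Given $A_0,\dots,A_n$, let $\M_n$ be their model. Since the signature and $D$ are
countable, only countably many propositions are expressible in $\M_n$. So we can
choose a set $A_{n+1}\supseteq\{0,1\}$, other than $\W,A_0,\dots,A_n$, that is not
expressible in $\M_n$. Let $\M$ be the model of the infinite list.

Fix $X\in\UIND$, and let $\varphi_0$ be $\psi$ and $\varphi_{n+1}$ be
$\varphi_n\succ_X\top$. In $\M$ we have $s(w,\W)=0$, while $s(w,A_n)$ is $1$ for
$w\in A_{n+1}$ and $0$ elsewhere. Hence $\varphi_n$, which has depth $n$,
expresses $A_n$ in $\M$.

Suppose that, for some $n$ and some assignment, a formula $\theta$ of depth at
most $n$ expresses $A_{n+1}$ in $\M$. Take $\theta$ shortest among all such
formulas, for all $n$. Its operands are shorter and have depth less than $n$, so
under no assignment does one of them express any of $A_n,A_{n+1},\dots$ in $\M$.
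But the selection functions of $\M$ and $\M_n$ agree at all other propositions,
and (\ref{clause}) applies $s$ only to the values of operands. So, by induction,
each subformula of $\theta$ has the same value in $\M_n$ as in $\M$, under every
assignment. Then $A_{n+1}$ is expressible in $\M_n$, contrary to its choice. \QED

The observation that $s$ may be altered wherever a formula does not consult it is
familiar from oracle constructions such as those of \citet{BGS}.

\subsection{Choosing the list at random}

The proof is complete, but it is worth seeing that no care was needed in choosing
the list. Keep $A_0$, $u$, the $\varphi_n$ and rule (\ref{rule}) as above. For
$k\ge1$, put $0$ and $1$ into $A_k$, and decide the membership of each other world
by an independent toss of a fair coin. Let $\M$ be the model of the resulting list.

\begin{prop}\label{random}
For a countable signature and a normal core, $\varphi_0,\varphi_1,\dots$ is almost
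surely a modal hierarchy for $\M$.
\end{prop}

\PROOF Let $\F_n$ be the $\sigma$-algebra generated by the null events and the
tosses for $A_1,\dots,A_n$. Call a random set $B$ of worlds
\textit{$n$-determined} if each event ``$w\in B$'' lies in $\F_n$. Such a $B$
agrees with a later $A_m$ on $j$ given worlds other than $0,1$ with probability
$2^{-j}$. Therefore:
\begin{equation}\label{fresh}
\text{an $n$-determined set almost surely differs from all of }
A_{n+1},A_{n+2},\dots
\end{equation}
In particular, the sets $\W,A_0,A_1,\dots$ are almost surely distinct, and then
$\varphi_n$ expresses $A_n$ as before.

We show by induction on $\theta$ that $\theta[\M,d]$ is $n$-determined whenever
$\theta$ has depth at most $n$. Atomic formulas do not depend on the tosses. The
cases of $\neg$, $\wedge$ and $\exists$ involve only complements, intersections and
countable unions. In the case of $\chi\succeq_X\xi$, the values of $\chi$ and $\xi$
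are $(n-1)$-determined, so by (\ref{fresh}) almost surely neither is among
$A_n,A_{n+1},\dots$. On these values, rule (\ref{rule}) then uses only
$A_0,\dots,A_n$, and the comparison is $n$-determined.

By (\ref{fresh}) again, almost surely none of the countably many closed formulas
of depth at most $n$ expresses $A_{n+1}$, for any $n$. \QED

A finite analogue is known in cryptography, where following a chain of calls to a
random oracle requires one round of queries for each link; see \citet{MMV}.

\section{Validity}

\citet{QPL} also consider two wider classes of models. All preorders below are
total. A \textit{preorder model} replaces each $u_X$ by a preorder of the worlds.
A \textit{generalized model} replaces both $u$ and $s$ by a preorder of the
nonempty propositions for each $w$ and $X$. In such a model, $\chi\succeq_X\xi$
holds at $w$ when $\chi$ and $\xi$ express nonempty propositions and the first is
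ranked at least as high as the second. A formula is \textit{satisfiable} in a
model if it expresses a nonempty proposition under some assignment. It is
\textit{valid} in a class of models if its negation is satisfiable in none of them.

\begin{prop}\label{valid}
Utility, preorder and generalized models have the same valid formulas. If the
signature is effectively enumerable, so is the set of these formulas.
\end{prop}

\noindent
This contains Propositions (14), (18) and (19) of \citet{QPL}, and gives an
affirmative answer to Open Question (20) there. The argument in that paper adapts
a first-order translation from \citet{PBOR}. Ours, given in the Appendix, is
self-contained and leaves the selection function out of the translation. It does
not cover the L\"owenheim-Skolem theorem for preorder models proved there.

The translation is a form of the standard one \citep[\S 2.4]{Blackburn}, and the
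two conditions imposed on it correspond to the sentential axioms listed in
\citet[\S 3.3]{Deontic}. Generalized and utility models are compared for the
sentential language in \citet{PBOR}. We have not been able to consult the full
text of the sequel \citep{MLPR}, and so claim no priority for the answer to the
open question.

\section*{Appendix}

We prove Proposition \ref{valid}. Fix a formula $\varphi$, and let $S$ be the
finite set of its subformulas. For $\theta\in S$, let $\bar x_\theta$ list the free
variables of $\theta$. Form a first-order language with a sort for individuals and
a sort for worlds. Each member of $\SIGN$ occurring in $\varphi$ receives an extra
argument for a world. For $\theta,\chi\in S$ and each $X$ occurring in $\varphi$,
add a predicate $R^X_{\theta,\chi}$ that takes a world and two tuples of
individuals, of the lengths of $\bar x_\theta$ and $\bar x_\chi$.

Translate $\theta\in S$ into $\theta^\dagger(w,\bar x_\theta)$ as follows. In atomic
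formulas, insert $w$ as the extra argument. Let $\dagger$ commute with $\neg$,
$\wedge$ and $\exists$, and let $(\theta\succeq_X\chi)^\dagger$ be
\[
\exists v\,\theta^\dagger(v,\bar x_\theta)\ \wedge\
\exists v\,\chi^\dagger(v,\bar x_\chi)\ \wedge\
R^X_{\theta,\chi}(w,\bar x_\theta,\bar x_\chi).
\]
In a structure for this language, an \textit{instance} is a pair
$p=(\theta,\bar a)$ with $\theta\in S$ and $\bar a$ a tuple of values for
$\bar x_\theta$. Let $|p|$ be the set of worlds $w$ satisfying
$\theta^\dagger(w,\bar a)$. For $q=(\chi,\bar b)$, write $p\ge_{w,X}q$ if
$R^X_{\theta,\chi}(w,\bar a,\bar b)$ holds. Consider the conditions:
\begin{equation}\label{alpha}
\text{each $\ge_{w,X}$ is a preorder of the instances, and $|p|=|q|$ implies
$p\ge_{w,X}q$.}
\end{equation}
Since $S$ is finite, a single first-order sentence says this. Let $\varphi^*$ be
its conjunction with $\exists w\exists\bar x_\varphi\,\varphi^\dagger$. We show that
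the following are equivalent.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\varphi$ is satisfiable in a utility model.
\item[(b)] $\varphi$ is satisfiable in a preorder model.
\item[(c)] $\varphi$ is satisfiable in a generalized model.
\item[(d)] $\varphi^*$ has a model.
\end{enumerate}

Utilities preorder the worlds, so (a) implies (b). Ranking the nonempty
propositions $A$ at $w$ according to the position of $s(w,A)$ shows that (b)
implies (c).

Assume (c), and use the individuals, worlds and interpretations of the generalized
model. Extend each of its preorders by placing $\emptyset$ at the bottom. Let
$R^X_{\theta,\chi}(w,\bar a,\bar b)$ hold when the proposition expressed by $\theta$
at $\bar a$ ranks, for $w$ and $X$, at least as high as the one expressed by $\chi$
at $\bar b$. By induction on $\theta\in S$, $|(\theta,\bar a)|$ is the proposition
expressed by $\theta$ at $\bar a$. So (\ref{alpha}) holds, and (d) follows.

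Assume (d). By the L\"owenheim-Skolem theorem, $\varphi^*$ has a countable model,
with individuals $D$ and worlds $W$, say. It has countably many instances, and
every countable linear order embeds in the rationals. So (\ref{alpha}) yields
real-valued functions $g_{w,X}$ on the subsets of $W$ such that
\begin{equation}\label{rep}
p\ge_{w,X}q\quad\text{iff}\quad g_{w,X}(|p|)\ge g_{w,X}(|q|).
\end{equation}
For $X$ not occurring in $\varphi$, let $g_{w,X}$ be zero. Now let $V$ be the set of
all functions $r:\UIND\to\mathbb{R}$, and define a utility model $\M$ with domain
$D$ and worlds $W\times V$. The world $(w,r)$ interprets the symbols of $\varphi$ as
$w$ does, and $u_X(w,r)=r(X)$. For each nonempty $A\subseteq W$, fix $w_A\in A$ and
put
\[
s\bigl((w,r),\,A\times V\bigr)=\bigl(w_A,\ X\mapsto g_{w,X}(A)\bigr).
\]
Complete $t$ and $s$ arbitrarily. By induction on $\theta\in S$,
\[
\theta[\M,d]=|(\theta,d(\bar x_\theta))|\times V.
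\]
The first-order cases are immediate. For $\theta\succeq_X\chi$, let $p$ and $q$ be
the instances of $\theta$ and $\chi$ given by $d$. If $|p|$ or $|q|$ is empty, so
are both sides of the equation. Otherwise the two worlds selected at $(w,r)$ have
$X$-utilities $g_{w,X}(|p|)$ and $g_{w,X}(|q|)$, and (\ref{rep}) applies. Taking
$\theta=\varphi$ gives (a).

Thus $\varphi$ is valid in any one of the three classes just in case
$(\neg\varphi)^*$ has no model. That sentence is computable from $\varphi$, so
enumerability follows from the completeness theorem for first-order logic. \QED

\end{document}
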